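# The Statistical Cost of Avoiding the Eigendecomposition in Graph Signal Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast methods for graph signals replace the eigendecomposition of the Laplacian by a limited number $N$ of matrix–vector products. We determine the statistical cost of this replacement. Consider signals with $s$ unknown frequencies, observed in Gaussian noise of level $\sigma$, on graphs of size $n$ whose eigenvalues are evenly spread. The minimax risk over all adaptive randomized algorithms is of order $\sigma^2 n\min(1,s/N)$, for every $s$ and every $N\le n/\log n$. In particular, about $n/\log n$ products are needed to match the accuracy available from the eigenbasis. The rate is attained by a convex program that uses neither $\sigma$ nor a partition of the spectrum. For a prescribed spectrum and smaller budgets, we identify the optimal error, including its constant, as a Christoffel function. Finally, for fixed $s$, the noise level can be estimated at the parametric rate from $s$ products, and cannot be estimated consistently from fewer than $s/4$.

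*Keywords:* Graph signal processing; Minimax risk; Variance estimation; Matrix–vector complexity; Christoffel function; Log-concave measures

## 1 Introduction

Graph Signal Processing studies a function on the vertices of a graph through its coefficients in the eigenbasis of the Laplacian $\mathcal L$. If only $s$ of the $n$ coefficients are non-zero, selecting coefficients in this basis gives the minimax squared error, of order $\sigma^2 s\log(en/s)$ [2]. On a large graph the eigenbasis is too expensive to compute. The standard remedy is to access $\mathcal L$ through a moderate number of matrix–vector products, usually those of a Chebyshev expansion [11, 6].

De Loynes, Navarro and Olivier [8] developed this approach for frequency sparse signals. They cut the spectrum into intervals, estimate $\sigma$ from the energies of these intervals, and locate the signal by $\chi^2$ tests. Their guarantees concern exact spectral projectors, whereas their algorithms use polynomial approximations. Their experiments show that accuracy drops when the intervals become too short for the approximation, and they leave the choice of partition open. Behind this lies a question that does not depend on any particular method: *how much accuracy must be lost when only $N$ products are available?*

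Our main result, Theorem 3, answers this question up to constants. The minimax risk is

$$
\sigma^2 n\,\min(1,s/N).
$$

Each frequency thus costs as much as all the noise in a fraction $1/N$ of the spectrum. No choice of partition, wavelets, random probes or non-linear processing does better. Theorem 6 gives the exact constant for a prescribed spectrum, and Theorem 7 gives the number of products needed to estimate $\sigma$.

The main difficulty is a lower bound valid for $N$ nearly as large as $n$. Chewi et al. [7] reduce $N$ adaptive products to about $N^2$ Krylov vectors, which is uninformative once $N^2$ exceeds $n$. The sharpened bounds of Dereziński, Epperly and Meyer [9] for spectral sums and linear systems assume $n\gtrsim N^6$. The Wishart argument of Braverman et al. [4] reaches $N$ proportional to $n$, but it concerns the smallest eigenvalue and linear systems. Lower bounds on the estimation error of first order methods were obtained in [5] for a fixed number of iterations.

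The closest argument to ours is that of Simchowitz, El Alaoui and Recht [18]. They plant an eigenvector outside the bulk of a Gaussian matrix and show that its overlap with the queries grows at most geometrically. We plant it inside the bulk, give the algorithm a noisy copy of it, and prove that the total squared overlap grows only *linearly*. The proof computes the posterior law of the eigenvector exactly and shows that it becomes log-concave after conditioning on two scalars.

The upper bounds adapt ideas from time series: the adaptive filters of Juditsky and Nemirovski [12], the reproducing filter of Ostrovskii [15], and the noise estimator of Pisarenko [16]. Methods of Prony type for frequency sparse graph signals appear in [10].

Section 2 sets up the model. Section 3 states the statistical results, and Section 4 the two properties of adaptive algorithms on which the lower bounds rest. Section 5 discusses what remains open. All proofs are collected in Section 6.

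## 2 Fourier analysis with a budget of products

### 2.1 Functional calculus and frequency sparse signals

Let $\mathcal L$ be the Laplacian of a weighted graph. The signal space $\mathcal H$ is either the space of all functions on the vertices or the space of functions with zero mean. We write $n=\dim\mathcal H$. An interval $[\alpha,\beta]$ containing the spectrum of $\mathcal L$ on $\mathcal H$ is given, and we work with the normalized operator

$$
A=\frac{2\mathcal L-(\alpha+\beta)I}{\beta-\alpha}\quad\text{on }\mathcal H .
$$

Its eigenvalues $\lambda_1,\dots,\lambda_n$ lie in $[-1,1]$. A signal is *$s$-sparse* if it is a sum of at most $s$ eigenvectors. We observe

$$
y=f+\sigma\xi,\qquad \xi\sim\mathcal N(0,I_n).
$$

The *$K$-partition* of $[-1,1]$ is the image under the cosine of the partition of $[0,\pi]$ into $K$ equal intervals. A graph is *$D$-spread* if, for every $K\le n/\log n$, each interval of the $K$-partition contains at most $Dn/K$ eigenvalues. Paths and cycles are examples. The letters $c,C$ denote positive absolute constants.

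### 2.2 Algorithms and graphs

**Definition 1.** An *algorithm with $N$ products* receives $y$, chooses vectors $q_1,\dots,q_N$ one after another, and receives $Aq_t$ after choosing $q_t$. Each query, and the output, may be any measurable function of the past and of a random seed.

This covers Chebyshev and Lanczos filtering and stochastic trace estimation. It therefore covers the polynomial implementations in [8], with $N$ the total number of products used.

**Remark 2.** Every symmetric $A$ with $\|A\|\le1$ comes from a graph. Identify $\mathbb R^n$ with the zero-mean functions on $n+1$ vertices, and let $\Pi$ be the projector onto them. Then $\mathcal L=(n+1)\Pi+A/2$ is the Laplacian of a complete graph with weights in $[1/2,3/2]$. Its normalization on $[n+1/2,n+3/2]$ is $A$.

## 3 Denoising and noise level estimation

### 3.1 The minimax risk

Define

$$
R_N(n,s,D)=\inf\ \sup\ \mathbb E\|\widehat f-f\|^2 .
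$$

The infimum is over algorithms with $N$ products, and the supremum is over $D$-spread graphs and $s$-sparse signals.

**Theorem 3.** *There are absolute constants $D_0,n_0$ such that, for $D\ge D_0$, $n\ge n_0$, $1\le s\le n$ and $1\le N\le n/\log n$,*

$$
c\,\sigma^2 n\min\Big(1,\frac sN\Big)\ \le\ R_N(n,s,D)\ \le\ CD\,\sigma^2 n\min\Big(1,\frac sN\Big).
$$

*The lower bound holds for all $N\ge1$. It is witnessed by graphs with simple spectrum, and it remains valid when the algorithm knows $\sigma$ and the $s$ frequencies of the signal.*

On these same graphs, $n$ products reveal the eigenbasis and bring the risk down to $C\sigma^2s\log(en/s)$. The obstruction is therefore computational. For $s\le\sqrt n$, a budget of order $n/\log n$ is necessary and sufficient to reach this level. At the other end, improving on $y$ by more than a constant factor requires $N\gtrsim s$.

### 3.2 An estimator that needs no partition

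Let $\mathcal P_{N,s}$ be the convex set of polynomials $p$ of degree at most $N$ such that

$$
0\le p\le1\ \text{ on }[-1,1],\qquad \frac1\pi\int_0^\pi p(\cos\theta)\,d\theta\le\frac{2s}{N+1}.
$$

> **Algorithm 1** (adaptive polynomial filter)
>
> **Data:** $y$, $N$, $s$. **Result:** an estimator $\widehat f$.
>
> 1. Compute the Chebyshev vectors $T_j(A)y$ for $0\le j\le N$.
> 2. Find $\widehat p\in\mathcal P_{N,s}$ minimizing $\|y-p(A)y\|$.
> 3. Return $\widehat f=\widehat p(A)y$.

Step 2 is a convex program in $N+1$ variables and needs no further product.

**Proposition 4.** *Let $9s\le N$. Let $\nu$ be the largest number of eigenvalues contained in $9s$ intervals of the $N$-partition. If $f$ lies in an $A$-invariant subspace of dimension $d_f$, then for every $\varphi\in\mathcal P_{N,s}$,*

$$
\mathbb E\|\widehat f-f\|^2\le 2\|f-\varphi(A)f\|^2+\sigma^2\big(4d_f+6\nu+144\,s\log N\big).
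$$

*If $f$ is $s$-sparse, one may take $d_f\le s$ and choose $\varphi$ so that the first term vanishes.*

This bound holds on every graph, with no restriction on the amplitudes or on the separation of the frequencies. It also applies to the multiband signals of [8].

**Corollary 5.** *Let the graph be $D$-spread and $N\le n/\log n$. Suppose that the frequencies of $f$ lie in $k$ intervals of the $N$-partition. If $r\ge1$ is an integer with $(r!)^2\ge\|f\|/\sigma$ and $9kr\le N$, then Algorithm 1 with $s=kr$ has risk at most $CD\sigma^2krn/N$.*

### 3.3 The exact risk for a prescribed spectrum

Now fix $\lambda_1,\dots,\lambda_n$ and reveal them to the algorithm. Regard polynomials as functions on the spectrum, and set

$$
\|p\|_\lambda^2=\sum_\ell p(\lambda_\ell)^2,\qquad 
\kappa_N=\max_\ell\max_{\deg p\le N}\frac{p(\lambda_\ell)^2}{\|p\|_\lambda^2}.
$$

For a set $S$ of indices, define the Christoffel function

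$$
\mathcal C_N(S)=\min\big\{\|p\|_\lambda^2:\ \deg p\le N,\ p(\lambda_\ell)=1\text{ for all }\ell\in S\big\}.
$$

**Theorem 6.** *Consider a sequence of spectra, budgets and sets such that $N\kappa_N\log^2n\to0$ and $1\le|S|\le N$. Fix $\varepsilon\in(0,1)$.*

1. *Let $\widehat p$ minimize Mallows' criterion [13], $\|y-p(A)y\|^2+2\sigma^2\operatorname{Tr}p(A)$, over polynomials of degree at most $N$. With probability tending to one,*
$$\|\widehat p(A)y-f\|^2\le(1+\varepsilon)\sigma^2\mathcal C_N(S).$$
*This holds uniformly over graphs with the given spectrum and signals with Fourier support in $S$.*

2. *For every algorithm with $N$ products, even one that knows $S$, there is such a graph and such a signal for which, with probability tending to one,*
$$\|\widehat f-f\|^2\ge(1-\varepsilon)\sigma^2\mathcal C_N(S).$$

Thus a single polynomial filter is optimal to first order, for each admissible spectrum and each support. For the spectrum of a path, $\kappa_N=O(N/n)$, so the theorem covers $N=o(\sqrt n/\log n)$.

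### 3.4 Noise level estimation

The estimators of $\sigma$ in [8] look for a part of the spectrum that carries only noise. The next result shows how many products this search requires.

**Theorem 7.** *Fix $s$. Suppose that the spectrum is known and that its empirical distribution converges, as $n\to\infty$, to a law with infinite support.*

1. *The estimator*
$$\widehat\sigma^2=\min_{\deg p\le s,\ p\ne0}\frac{\|p(A)y\|^2}{\|p\|_\lambda^2}$$
*uses $s$ products. It satisfies $\mathbb E|\widehat\sigma^2-\sigma^2|=O(\sigma^2n^{-1/2})$, uniformly over $s$-sparse signals.*

2. *If $4N<s$, then for every algorithm with $N$ products there are a graph with this spectrum, an $s$-sparse signal and a level $\sigma\in\{0,1\}$ such that*
$$\mathbb P\big(|\widehat\sigma^2-\sigma^2|\ge1/2\big)\ge1/2-o(1).$$

## 4 Properties of adaptive algorithms

### 4.1 An eigenvector hidden in the bulk

Given $d$, a *GOE matrix* on a Euclidean space is a random symmetric matrix with density proportional to $\exp(-d\operatorname{Tr}W^2/4)$. We keep the same parameter $d$ on subspaces. In dimension at most $d$, its norm is at most $3$ with probability tending to one as $d\to\infty$.

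**Proposition 8.** *Let $d$ be larger than an absolute constant. Let $|\omega|\le1/2$, $a\ge1$ and $ma^2\le d/20000$. Let $f\in\mathbb R^d$ have density proportional to $\|f\|^{-d}\,\mathbf 1_{\{a\le\|f\|\le2a\}}$. Given $f$, let $M$ act as $\omega$ on $f$ and as a GOE matrix on $f^\perp$. Let $y=f+\xi$, with $\xi$ an independent standard Gaussian vector.*

*Then every algorithm that receives $y$ and makes $m-1$ products with $M$ satisfies*

$$\mathbb P(\|\widehat f-f\|\ge a)\ge1/3 .$$

The first query $y/\|y\|$ has squared overlap of order $a^4/d$ with $f$. The proof shows that no later query gains more than this order on average, until a fixed fraction of $\|f\|^2$ has been found.

### 4.2 Simulation by Krylov vectors

Theorems 6 and 7 use the following version of the reduction in [7], which allows for an observed vector.

**Lemma 9.** *Fix $A$ and $v_0=y\neq0$, with $n>2N+2$. Let $O$ be a Haar orthogonal matrix, and run an algorithm with $N$ products on the pair $(O^TAO,O^Ty)$. The run can be coupled with independent standard Gaussian vectors $v_1,\dots,v_{N+1}$ so that the following hold.*

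1. *An output vector $\widehat f$ satisfies $O\widehat f\in\operatorname{span}\{A^kv_t:\ 0\le k\le N,\ 0\le t\le N+1\}$.*
2. *The input and the responses are a fixed function of independent randomness and of the array*
$$\Gamma=\big(\langle v_i,A^kv_j\rangle\big)_{0\le i\le j\le N,\ 0\le k\le2N}.$$

## 5 Conclusion and future works

A budget of $N$ products limits the frequency resolution to the order of $1/N$, and no adaptive method recovers what is lost. Polynomial filters fitted to the data attain this limit, so a partition of the spectrum is not needed for denoising frequency sparse signals.

The lower bounds concern algorithms that access the graph through products, and the hard graphs are dense. They do not bound the running time of methods that read and factorize a sparse Laplacian. It also remains open to extend Theorem 6 to budgets close to $n$, and Theorem 7 to sparsities that grow polynomially with $n$.

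## 6 Proofs

**Proof of Proposition 4.** Let $P_1,\dots,P_N$ be the spectral projectors of the intervals of the $N$-partition. For $p\in\mathcal P_{N,s}$, put $g(\theta)=p(\cos\theta)$, and let $m_k\in[0,1]$ be the supremum of $p$ on the $k$-th interval. A supremum is at most the mean plus the total variation. Bernstein's inequality $\int|g'|\le N\int|g|$ therefore gives

$$
\sum_km_k\le\frac N\pi\int_0^\pi g+\int_0^\pi|g'|\le2(1+\pi)s\le9s .
$$

It follows that, for all $p\in\mathcal P_{N,s}$,

$$
\langle p(A)\xi,\xi\rangle\le Z:=\max_{|B|=9s}\sum_{k\in B}\|P_k\xi\|^2 .
$$

Each sum is a $\chi^2$ variable with at most $\nu$ degrees of freedom. Hence $\mathbb Ee^{Z/4}\le N^{9s}2^{\nu/2}$, and Jensen's inequality gives $4\,\mathbb EZ\le144s\log N+6\nu$.

Put $e=f-\widehat f$. By minimality of $\widehat p$, and since $0\le\varphi\le1$,

$$
\|e+\sigma\xi\|^2\le\|(I-\varphi(A))y\|^2\le b+\sigma^2\|\xi\|^2,
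$$

where

$$
b=\|(I-\varphi(A))f\|^2+2\sigma\langle(I-\varphi(A))^2f,\xi\rangle .
$$

Let $P$ project onto the invariant subspace containing $f$. Then $(I-P)e=-\sigma(I-P)\widehat p(A)\xi$. Since $\widehat p(A)$ is non-negative and commutes with $P$,

$$
\|e\|^2\le b-2\sigma\langle e,\xi\rangle\le b+2\sigma\|e\|\,\|P\xi\|+2\sigma^2Z .
$$

Thus $\|e\|^2\le2b+4\sigma^2\|P\xi\|^2+4\sigma^2Z$. Taking expectations proves the inequality.

For the last assertion we use the construction of [15]. Let

$$
v(\theta)=(N+1)^{-1/2}\big(e^{i(j-N/2)\theta}\big)_{0\le j\le N}.
$$

Let $X\subset\mathbb C^{N+1}$ be a subspace of dimension at most $2s$ that is stable under conjugation, and let $P_X$ be its projector. Define

$$
\varphi(\cos\theta)=\|P_Xv(\theta)\|^2=1-\operatorname{dist}(v(\theta),X)^2. \tag{1}
$$

The right side is an even trigonometric polynomial of degree at most $N$. It takes values in $[0,1]$ and has mean $\dim X/(N+1)$, so $\varphi\in\mathcal P_{N,s}$. If $f$ has frequencies $\cos\theta_1,\dots,\cos\theta_s$, take for $X$ the span of the vectors $v(\pm\theta_j)$. Then $\varphi(A)f=f$. ∎

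**Proof of Corollary 5.** Let $\theta_1,\dots,\theta_k$ be the angular midpoints of the $k$ intervals. In (1), let $X$ be spanned by the derivatives of $v$ of order less than $r$ at the points $\pm\theta_j$.

Since $\|v^{(r)}\|\le(N/2)^r$, Taylor's formula gives $\operatorname{dist}(v(\theta),X)\le(\pi/4)^r/r!$ on these intervals. Hence $\|f-\varphi(A)f\|\le\|f\|/(r!)^2\le\sigma$. Apply Proposition 4 with $d_f\le kDn/N$, $\nu\le9krDn/N$ and $\log N\le n/N$. ∎

The proof of Proposition 8 needs one fact about log-concave measures.

**Lemma 10.** *Let $z$ be a bounded random vector in a Euclidean space, with density proportional to $e^{\langle y,z\rangle-V(z)}$. Suppose that $V$ is even and that $V(z)-\frac\gamma2\langle q,z\rangle^2$ is convex for some $\gamma>0$. Then*

$$
\gamma\,\mathbb E\langle q,z\rangle^2\le1+2\,\mathbb E\langle y,z\rangle .
$$

*Proof.* We may assume $q\ne0$. By Prékopa's theorem, the density of $\langle q,z\rangle$ is $e^{-\gamma x^2/2}$ times a log-concave function. Its variance is then at most $1/\gamma$, by the Brascamp–Lieb inequality (see [3] for both results). This holds for every $y$.

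The function $\Lambda(y)=\log\int e^{\langle y,z\rangle-V(z)}dz$ is even and convex, and we have just shown that its second derivative along $q$ is at most $1/\gamma$. Put $\mu=\mathbb Ez=\nabla\Lambda(y)$. Then

$$
\Lambda(0)\le\Lambda\big(y-\gamma\langle q,\mu\rangle q\big)\le\Lambda(y)-\tfrac\gamma2\langle q,\mu\rangle^2 .
$$

Convexity gives $\Lambda(y)-\Lambda(0)\le\langle y,\mu\rangle$, so $\gamma\langle q,\mu\rangle^2\le2\langle y,\mu\rangle$. Adding the variance bound completes the proof. ∎

**Proof of Proposition 8.** Fix the random seed and treat the output as an $m$-th query. By Gram–Schmidt orthogonalization, we may assume that $q_1,\dots,q_m$ are orthonormal and that $\widehat f$ lies in their span.

*Step 1: the posterior law.* Let $\mathcal T_t$ be the $\sigma$-field generated by $y,Mq_1,\dots,Mq_t$. Let $\Pi_t$ project onto $U_t=\{q_1,\dots,q_t\}^\perp$, and let $M_t$ be the compression of $M$ to $U_t$. The following subspace and linear map are known at time $t$:

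$$
F_t=\{g:\langle(M-\omega)q_j,g\rangle=0\text{ for }j\le t\},\qquad u_t(g)=\Pi_tM(g-\Pi_tg).
$$

The equation $Mf=\omega f$ is equivalent to $f\in F_t$ together with

$$
M_t\Pi_tf=\omega\Pi_tf-u_t(f). \tag{2}
$$

For a GOE matrix $W$ on $U_t$, let $\Psi_t(f)$ be the density of the vector $W\Pi_tf$, evaluated at the right side of (2). Write

$$
\tau_t=\|\Pi_tf\|^2,\qquad \chi_t=\langle u_t(f),\Pi_tf\rangle/\tau_t .
$$

For fixed $g$, the vector $Wg$ is centred Gaussian with covariance $(\|g\|^2I+gg^T)/d$. Up to a factor independent of $f$, this gives

$$
\Psi_t(f)=\tau_t^{-(d-t)/2}\exp\Big[-\frac d2\Big(\frac{\|u_t(f)\|^2}{\tau_t}-\omega\chi_t-\frac{\chi_t^2}2\Big)\Big]. \tag{3}
$$

We claim that, given $\mathcal T_t$, the vector $f$ has a density on $F_t$ proportional to $h(f)\Psi_t(f)$, where

$$
h(f)=\mathbf 1_{\{a\le\|f\|\le2a\}}\,e^{\langle y,f\rangle-\|f\|^2/2}.
$$

We also claim that, given $\mathcal T_t$ and $f$, the matrix $M_t$ is a GOE matrix conditioned on (2). Both claims hold at $t=0$, because $\Psi_0(f)$ is proportional to $\|f\|^{-d}$.

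Assume them at time $t$, and let $q=q_{t+1}$. By symmetry of $M$, the only new part of the response is $w=M_tq$. For an unconditioned GOE matrix, $w$ has a non-degenerate Gaussian density $\rho$ on $U_t$ and is independent of $M_{t+1}$. Equation (2) splits into its version at time $t+1$ and the scalar equation

$$
b(f,w):=\langle w-\omega q,\Pi_tf\rangle+\langle q,u_t(f)\rangle=0 .
$$

This scalar equation defines $F_{t+1}$ inside $F_t$. Gaussian conditioning shows that the law of $w$ given $(\mathcal T_t,f)$ is

$$
\frac{\Psi_{t+1}(f)}{\Psi_t(f)}\,\rho(w)\,\delta(b(f,w))\,dw .
$$

Here $\delta(b)\,dw$ is Lebesgue measure on the hyperplane $\{b=0\}$, divided by $\|\nabla_wb\|$. The joint law of $(f,w)$ is therefore proportional to

$$
h(f)\,\Psi_{t+1}(f)\,\rho(w)\,\delta(b(f,w))\,dw\,df .
$$

By the coarea formula, the two integrations may be exchanged, provided that both partial gradients of $b$ are non-zero almost everywhere on $\{b=0\}$. The gradient in $w$ is $\Pi_tf$, which is non-zero almost everywhere. The gradient in $f$ can vanish only if $w-\omega q$ is orthogonal to $F_t\cap U_t$. This subspace has dimension at least $d-2t\ge2$, so that event is null.

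Since $b$ is linear in $f$, the measure $\delta(b)\,df$ is a multiple of Lebesgue measure on $F_{t+1}$. This proves the first claim at time $t+1$. The second follows from the independence of $w$ and $M_{t+1}$ before conditioning.

*Step 2: log-concavity.* Let $\eta$ be a standard normal variable independent of everything else, and put

$$
\zeta_t=\chi_t+\sqrt{2/d}\,\eta .
$$

Fix $t<m$ and drop the index $t$ from $\Pi,u,\tau,\chi,\zeta$. Multiplying (3) by $e^{-d(\zeta-\chi)^2/4}$ cancels the term in $\chi^2$; this is the Hubbard–Stratonovich transformation. The posterior density of $(f,\zeta)$ is thus proportional to

$$
h(f)\,\tau^{-(d-t)/2}\exp\Big[-\frac d{2\tau}\Big(\|u(f)\|^2-(\omega+\zeta)\langle u(f),\Pi f\rangle\Big)-\frac{d\zeta^2}4\Big]. \tag{4}
$$

Let $\mathcal K$ be the span of $y,q_1,\dots,q_{t+1},Mq_1,\dots,Mq_t$, and let $k=\dim\mathcal K^\perp\ge d-2m$. Since $\mathcal K^\perp\subset F_t\cap U_t$, we can write $f=z+z'$ with $z\in F_t\cap\mathcal K$ and $z'\in\mathcal K^\perp$. Then

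$$
\tau=\|\Pi z\|^2+\|z'\|^2,\qquad u(f)=u(z)\in\mathcal K,\qquad \|f\|^2=\|z-\Pi z\|^2+\tau .
$$

Expression (4) depends on $z'$ only through $\tau$. Polar coordinates in $z'$ contribute the factor $(\tau-\|\Pi z\|^2)_+^{(k-2)/2}$.

Now condition on $(\mathcal T_t,\tau,\zeta)$, and suppose that the event

$$
G_t=\{\tau_t\ge a^2,\ |\omega+\zeta_t|\le1\}
$$

holds. The constraint $\|f\|\ge a$ is then automatic. Hence $z$ has density proportional to $e^{\langle y,z\rangle-V(z)}$, where

$$
V(z)=\frac{\|z-\Pi z\|^2}2-\frac{k-2}2\log\Big(1-\frac{\|\Pi z\|^2}\tau\Big)+\frac d{2\tau}\Big(\|u(z)\|^2-(\omega+\zeta)\langle u(z),\Pi z\rangle\Big).
$$

Its domain is the bounded symmetric convex set $\{\|\Pi z\|^2<\tau,\ \|z-\Pi z\|^2\le4a^2-\tau\}$.

The function $V$ is even. Expand the logarithm in powers of $\|\Pi z\|^2/\tau$. All terms of order at least two are convex, and so is the first term of $V$. What remains is the quadratic form

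$$
\frac1{2\tau}\Big((k-2)\|\Pi z\|^2+d\|u(z)\|^2-d(\omega+\zeta)\langle u(z),\Pi z\rangle\Big).
$$

Since $|\omega+\zeta|\le1$ and $k-2\ge3d/4$, this form is at least

$$
\frac{k-2-d/4}{2\tau}\|\Pi z\|^2\ge\frac d{4\tau}\langle q_{t+1},z\rangle^2 .
$$

A non-negative quadratic form is convex. So Lemma 10 applies on $F_t\cap\mathcal K$, with $\gamma=d/(8a^2)\le d/(2\tau)$.

Both $y$ and $q_{t+1}$ belong to $\mathcal K$, so their inner products with $z$ and with $f$ coincide. Moreover $\mathbb E|\langle y,f\rangle|\le4a^2+2a\le6a^2$. Integrating the conditional bound over $G_t$ gives

$$
\mathbb E\big[\langle q_{t+1},f\rangle^2\mathbf 1_{G_t}\big]\le\frac{8a^2}d(1+12a^2)\le\frac{104a^4}d . \tag{5}
$$

*Step 3: a stopping argument.* Let

$$
\Omega=\big\{\|f\|^2\ge2a^2,\ \|M-\omega\|\le4,\ \sqrt{2/d}\,|\eta|\le1/4\big\}.
$$

Since $\log\|f\|$ is uniform on $[\log a,\log 2a]$, we have $\mathbb P(\Omega)=1/2-o(1)$. Write $g_t=f-\Pi_tf$. From $(M-\omega)f=0$ we obtain

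$$
\tau_t\chi_t=\langle(M-\omega)g_t,f-g_t\rangle=-\langle(M-\omega)g_t,g_t\rangle .
$$

On $\Omega$, the inequality $\|g_t\|^2\le a^2/16$ therefore implies $\tau_t\ge a^2$ and $|\chi_t|\le1/4$. Hence it implies $G_t$.

Suppose that $\Omega$ holds and $\|g_m\|^2>a^2/16$. Then $G_t$ holds at every time before this level is first exceeded. Since $\|g_{t+1}\|^2-\|g_t\|^2=\langle q_{t+1},f\rangle^2$, it follows that

$$
\sum_{t<m}\langle q_{t+1},f\rangle^2\mathbf 1_{G_t}>a^2/16 .
$$

By (5) and Markov's inequality, this has probability at most $1664\,ma^2/d<1/10$.

So, with probability at least $1/3$, the event $\Omega$ holds and $\|g_m\|^2\le a^2/16$. In that case $\|\widehat f-f\|^2\ge\tau_m\ge a^2$. ∎

**Proof of Theorem 3.** For the upper bound, use $\widehat f=y$ if $9s>N$. Otherwise apply Proposition 4 with $\nu\le9sDn/N$ and $\log N\le n/N$.

For the lower bound, take $\sigma=1$. If $N>n/10^6$, it suffices to use the minimax risk $s$ of a Gaussian mean in a known $s$-dimensional subspace, for instance on a path. So assume $N\le n/10^6$. By monotonicity in $s$, we may also assume $s\le N$. Put

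$$
d=n-s+1,\qquad m=N+10s,\qquad a^2=\frac d{20000\,m}\ge1 .
$$

*The hard instance.* The zeros of $T_{10s}$ are equally spaced in angle, with spacing $\pi/(10s)$. At least $s$ of them lie in $[-1/6,1/6]$. Call these $t_1,\dots,t_s$.

Draw a uniform orthonormal family $x_1,\dots,x_s$ in $\mathbb R^n$. Draw independent amplitudes $r_i$ with density proportional to $1/r$ on $[a,2a]$, and set $f_i=r_ix_i$ and $f=\sum_if_i$. Let $M$ act as $3t_i$ on $x_i$, and as a GOE matrix with parameter $d$ on the orthogonal complement of the $x_i$. Set $A=M/3$. Its spectrum is almost surely simple.

Let $\mathcal G$ be the event that $\|A\|\le1$ and that $A$ is $D_0$-spread. We check that $\mathbb P(\mathcal G)\to1$. By the Minami-type bound of [1], a GOE block of this size has at least $j$ eigenvalues in an interval $I$ with probability at most $(Cn|I|)^j/j!$.

Intervals of the $K$-partition have length at most $\pi/K$. For $j=\lceil C'n/K\rceil$ with $C'$ large and $K\le n/\log n$, the bound is at most $e^{-j}\le n^{-3}$. There are at most $n^2$ intervals to consider. Each contains at most $10s/K+1\le2n/K$ of the points $t_i$. This proves the claim for a suitable $D_0$. On $\mathcal G$, Remark 2 turns $A$ into an admissible graph.

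*Separating the frequencies.* Consider an algorithm with $N$ products, extended arbitrarily to inputs outside the class. Let $\ell_1,\dots,\ell_{10s}$ be the Lagrange polynomials of the zeros of $T_{10s}$, numbered so that $\ell_i(t_i)=1$ for $i\le s$. Discrete orthogonality of the Chebyshev polynomials gives

$$
\sum_{i=1}^{10s}\ell_i(x)^2=\frac1{10s}\Big(1+2\sum_{j=1}^{10s-1}T_j(x)^2\Big)\le2\qquad(|x|\le1).
$$

Put $\widehat f_i=\ell_i(A)\widehat f$. Since $\ell_i(A)f=f_i$, on $\mathcal G$ we have

$$
\sum_{i\le s}\|\widehat f_i-f_i\|^2\le2\|\widehat f-f\|^2. \tag{6}
$$

Each $\widehat f_i$ is computed with at most $m-1$ products. Fix $i$, and reveal $f_j$ and $\langle\xi,x_j\rangle$ for all $j\ne i$. On the orthogonal complement of these $x_j$, the problem is exactly that of Proposition 8, with $\omega=3t_i$. A product with $A$ can be simulated by one product with the restriction of $M$ to this complement. Projecting $\widehat f_i$ onto the complement can only reduce its error. Hence

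$$\mathbb P(\|\widehat f_i-f_i\|\ge a)\ge1/3 .$$

Combining this with (6), for $n$ large,

$$
\mathbb E\big[\|\widehat f-f\|^2\mathbf 1_{\mathcal G}\big]\ge\frac{sa^2}2\Big(\frac13-\mathbb P(\mathcal G^c)\Big)\ge\frac{sa^2}8\ge c\,\frac{sn}N .
$$

The event $\mathcal G$ does not depend on $\xi$, so some admissible graph and signal have at least this risk. The frequencies $t_i$ were deterministic throughout. ∎

**Proof of Lemma 9.** We sample $O$ progressively. At each stage it has been defined on a subspace $U$, and its conditional law is uniform among the orthogonal maps extending this restriction. Initially, choose $O^Ty/\|y\|$ uniformly on the sphere and let $U$ be its span.

If the query $q_t$ has a component orthogonal to $U$, the direction of that component must be sent to a uniform unit vector of $(OU)^\perp$. Take the normalized projection of $v_t$ onto $(OU)^\perp$, and enlarge $U$.

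Next compute $AOq_t$. If it has a component orthogonal to $OU$, choose the preimage of that direction uniformly in the unit sphere of $U^\perp$, and enlarge $U$ again. The response $O^TAOq_t$ is now determined.

After $t$ products, $OU$ lies in the span of the vectors $A^kv_j$ with $j,k\le t$. Every coefficient used so far is computed from inner products of these vectors, which proves assertion 2. Treating the output like a query, with $v_{N+1}$ and without the final product, proves assertion 1. ∎

**Proof of Theorem 6.** Take $\sigma=1$ and work in an eigenbasis. Let $P$ project onto the coordinates in $S$, and write $\mathcal C=\mathcal C_N(S)$. Note that $1/\kappa_N\le\mathcal C\le n$, so $N=o(\mathcal C)$.

*A uniform estimate.* Let $w_0,\dots,w_{N+1}$ be independent standard Gaussian vectors. We claim that, uniformly over families $(p_t)$ of polynomials of degree at most $N$,

$$
\Big\|(I-P)\sum_tp_t(A)w_t\Big\|^2=(1+o_{\mathbb P}(1))\sum_t\|p_t\|_\lambda^2,\qquad
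\Big\|P\sum_tp_t(A)w_t\Big\|^2=o_{\mathbb P}(1)\sum_t\|p_t\|_\lambda^2 . \tag{7}
$$

Let $b_\ell$ be the vector of values at $\lambda_\ell$ of an orthonormal basis of these polynomials. Then $\sum_\ell b_\ell b_\ell^T=I$ and $\|b_\ell\|^2\le\kappa_N$. Put $z_\ell=(w_t(\ell))_t\otimes b_\ell$. The two quadratic forms in (7) have matrices $\sum_{\ell\notin S}z_\ell z_\ell^T$ and $\sum_{\ell\in S}z_\ell z_\ell^T$. Their means are within $|S|\kappa_N\to0$ of $I$ and of $0$, respectively.

Rudelson's inequality [17] states that independent vectors $z_\ell\in\mathbb R^h$ with $\sum\mathbb Ez_\ell z_\ell^T\preceq I$ satisfy

$$
\mathbb E\Big\|\sum_\ell\big(z_\ell z_\ell^T-\mathbb Ez_\ell z_\ell^T\big)\Big\|\le C(\delta+\delta^2),\qquad \delta^2=\log(h+1)\,\mathbb E\max_\ell\|z_\ell\|^2 .
$$

Here $\delta^2\le C\kappa_N(N+\log n)\log n\to0$, which proves (7).

*Assertion 1.* Let $p_*$ attain $\mathcal C$, and put $\Delta=\|\widehat p(A)y-f\|$ and $g=\widehat p-p_*$. Comparing the criterion at $\widehat p$ and at $p_*$ gives

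$$
\Delta^2\le\|p_*(A)\xi\|^2+2\langle(\widehat p(A)-I)f,\xi\rangle+2\sum_\ell g(\lambda_\ell)(\xi_\ell^2-1).
$$

Apply (7) with $w_0=\xi$ and the other polynomials equal to zero. The first term is $(1+o_{\mathbb P}(1))\mathcal C$. Looking at the error outside $S$, and then inside $S$, gives

$$\|\widehat p\|_\lambda\le2\Delta,\qquad \|(\widehat p(A)-I)f\|\le2\Delta$$

with probability tending to one.

Let $\eta$ be the norm of the projection of $(\xi_\ell^2-1)_\ell$ onto the space of polynomials of degree at most $N$. Then $\mathbb E\eta^2\le2(N+1)$ and $\mathbb E\|P\xi\|^2\le N$. With probability tending to one,

$$
\Delta^2\le(1+o_{\mathbb P}(1))\mathcal C+4\Delta\|P\xi\|+2\eta\big(2\Delta+\sqrt{\mathcal C}\big).
$$

Since $N=o(\mathcal C)$, we conclude that $\Delta^2\le(1+o_{\mathbb P}(1))\mathcal C$.

*Assertion 2.* Let $f$ equal $a$ on $S$ and $0$ elsewhere. Rotate the instance by a Haar matrix. By Lemma 9, with $w_0=\xi$ and $w_t=v_t$ for $t\ge1$, the error is the norm of

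$$
(p_0(A)-I)f+\sum_tp_t(A)w_t
$$

for some polynomials $p_t$ of degree at most $N$.

Suppose that its square is less than $(1-\varepsilon)\mathcal C$. On an event that does not depend on $a$ and whose probability tends to one, (7) then forces

$$
\|p_0\|_\lambda^2\le(1-\varepsilon/2)\mathcal C,\qquad \max_{\ell\in S}|p_0(\lambda_\ell)-1|\le2\sqrt n/a .
$$

By compactness and the definition of $\mathcal C$, these inequalities are incompatible once $a$ is large enough. Averaging over the rotation yields a fixed matrix with the required property, and Remark 2 turns it into a graph. ∎

**Proof of Theorem 7.** *Assertion 1.* The moment matrices of the limit law are positive definite, so $\kappa_s=O(1/n)$. Work in an eigenbasis in which $f$ has at most $s$ non-zero coordinates, and let $P$ project onto them. Define $b_\ell$ as above, for degree $s$, and put

$$\eta=\Big\|\sum_\ell(\xi_\ell^2-1)b_\ell b_\ell^T\Big\| .$$

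Bounding the operator norm by the Frobenius norm gives $\mathbb E\eta^2\le2(s+1)\kappa_s$.

A polynomial of degree at most $s$ vanishing at the frequencies of $f$ shows that $\widehat\sigma^2\le\sigma^2(1+\eta)$. Conversely, every $p$ of degree at most $s$ satisfies

$$
\|p(A)y\|^2\ge\sigma^2\|(I-P)p(A)\xi\|^2\ge\sigma^2\big(1-\eta-\kappa_s\|P\xi\|^2\big)\|p\|_\lambda^2 .
$$

Taking expectations proves the assertion.

*Assertion 2.* Let $A$ be diagonal. Under $H_0$, take $f=0$ and $\sigma=1$, so that $y=\xi$. By Carathéodory's theorem for cones, there is a measurable choice of a vector $f(\xi)$, supported on a set $S(\xi)$ of at most $4N+1\le s$ coordinates, such that

$$
\langle f(\xi),A^kf(\xi)\rangle=\langle\xi,A^k\xi\rangle\qquad(0\le k\le4N). \tag{8}
$$

Under $H_1$, take the random signal $f(\xi)$ and $\sigma=0$. Rotate both instances by a Haar matrix. By Lemma 9, it suffices to show that the two laws of $\Gamma$ are at total variation distance $o(1)$.

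Write $\Gamma=(X,Y)$, where $X$ collects the entries with $i=0$. Given $\xi$, the vectors $(\langle y,A^kv_j\rangle)_{k\le2N}$, for $1\le j\le N$, are independent centred Gaussian vectors. Their covariances are the moments in (8). Hence $X$ has the same law under both hypotheses.

We use [14, Theorem 5.2]: vectors whose coordinates lie in a fixed Wiener chaos, and which converge in law and in covariance to a non-degenerate Gaussian vector, converge in total variation.

Under $H_0$, the array $(\Gamma-\mathbb E\Gamma)/\sqrt n$ lies in the second chaos. By the central limit theorem it converges to a Gaussian array whose blocks $(i,j)$ are independent. The covariance of each block is a multiple of a moment matrix of the limit law, so it is non-degenerate. Therefore $(X,Y)$ is at distance $o(1)$ from $\operatorname{Law}(X)\otimes\gamma_n$, where $\gamma_n$ is the Gaussian approximation to the law of $Y$.

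Under $H_1$, condition on $\xi$ and on the coordinates of the $v_j$ in $S(\xi)$. This determines $X$. The same limit theorem applies to the contribution of the other coordinates to $Y$. It applies along any sequence of omitted sets of size at most $s$, and hence uniformly over such sets. The omitted coordinates shift $Y$ by $O_{\mathbb P}(1)$, which is negligible at scale $\sqrt n$. So $(X,Y)$ is again at distance $o(1)$ from $\operatorname{Law}(X)\otimes\gamma_n$.

It follows that

$$\mathbb P_0(\widehat\sigma^2\le1/2)+\mathbb P_1(\widehat\sigma^2\ge1/2)\ge1-o(1).$$

Averaging over the rotation and the signal, and applying Remark 2, completes the proof. ∎
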